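# Storage Capacity under Inexact Multiplication: A Square-Root Law for Modular Sum-Product Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dohmatob's product-of-sums Hopfield network reaches quasi-exponential capacity on $N$ neurons with order $N/\log N$ exact multiplications per memory. The effect of inexact multiplication was left open. We study all networks that process each random memory with its own copy of one sum-product circuit. Sums and readout are exact, each of the $k$ product neurons makes an independent Gaussian relative error of size $\sigma\le1$, and retrieval takes one step with a fixed error tolerance. If $k\ge C\log N$ and the input synapses have Gaussian noise of size between $N^{-1/4}$ and $1$, we prove that the optimal robust capacity is
$$\exp\Theta\big(\min\{N,\;k\sqrt N/\sigma\}\big).$$
For fixed $\sigma>0$, order $\sqrt N$ product neurons per memory are therefore necessary and sufficient for exponential capacity. For noiseless synapses with weights of bounded precision, the law holds up to a factor $\log k$ in the exponent. The optimal circuit uses thresholds. At fixed positive noise levels, circuits without thresholds need $\Omega(N)$ product neurons for exponential capacity.

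## 1 Introduction

A Hopfield network [7] is an *associative memory*: it recovers a stored pattern from a damaged copy. Its modern variants [8, 4] store far more patterns than they have input neurons. They do so by applying a steep nonlinearity to the overlap between the query and each memory. Dohmatob [5] proposed building this nonlinearity from sums and binary products, which neurons can plausibly compute. The resulting Product-of-Sums Hopfield Network (PSHN) has robust capacity at least $e^{cN\log\log N/\log N}$.

Biological multiplication is inexact. Remark 5.1 of [5] notes that the errors might compound and leaves their analysis open. The question is delicate at large capacity. When exponentially many circuits run in parallel, exponentially unlikely errors occur on a typical query, and one large false response can spoil retrieval.

We ask how far the sum-product approach can be improved when products have Gaussian relative errors. The circuit is arbitrary, but each memory has its own copy of it, and sums and readout are exact. Our contributions are as follows.

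- *A Fault-Tolerant Network.* With $k\ge C\log N$ product neurons per memory, each with error size $\sigma\le1$, we store $\exp(c\min\{N,k\sqrt N/\sigma\})$ patterns. Thus $O(\sqrt N)$ inexact products give exponential capacity. For fixed $\sigma>0$, the PSHN is reliable only with a bounded number of groups.
- *A Matching Bound for All Circuits.* If the input synapses have noise of size at least $N^{-1/4}$, no choice of depth, wiring, real weights or thresholds improves this exponent by more than a constant factor. With exact synapses and bounded precision, none improves it by more than a factor $O(\log k)$. In the first setting, a fixed error size raises the cost of exponential capacity from $O(\log N)$ products to $\Theta(\sqrt N)$.
- *The Need for Thresholds.* At fixed positive noise levels, circuits without additive constants need $\Omega(N)$ products for exponential capacity. These include the PSHN and all versions of it protected by replicating and averaging products.

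Appendix A discusses earlier work. The proofs are in Appendices B–G.

## 2 Sum-Product Hopfield Networks

**The Module.** We count only binary multiplications, as in the nonscalar model of algebraic complexity [3].

**Definition 2.1.** *A module with $k$ product neurons takes an input $z\in\mathbb R^N$ and gains $\eta\in\mathbb R^k$, and computes*
$$w_j=\eta_j\,u_j\,v_j,\qquad j=1,\dots,k, \tag{1}$$
*where $u_j,v_j$ are real affine forms in $z,w_1,\dots,w_{j-1}$. Its outputs $F_1(z,\eta),\dots,F_N(z,\eta)$ are real affine forms in $z,w_1,\dots,w_k$. The constant terms of all these forms are called thresholds.*

**Noise and Update Rule.** Let $x^{(1)},\dots,x^{(M)}\in\{\pm1\}^N$ be the memories and $y\in\{\pm1\}^N$ the query. The copy of the module that belongs to memory $\mu$ runs on
$$z^{(\mu)}_n=(1+s\,g^{(\mu)}_n)\,x^{(\mu)}_ny_n,\qquad \eta^{(\mu)}_j=1+\sigma\,\tilde g^{(\mu)}_j,$$
where all $g,\tilde g$ are independent standard Gaussians. The *product noise* $\sigma$ and the *synaptic noise* $s$ lie in $[0,1]$ and may depend on $N$. With $\operatorname{sign}(0)=0$, the update is
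$$T_n(y)=\operatorname{sign}\Big(\sum_{\mu=1}^M x^{(\mu)}_nF_n(z^{(\mu)},\eta^{(\mu)})\Big). \tag{2}$$

**Examples.** Polynomial networks [8] use a polynomial in the overlap for $F_n$. The exponential network [4] also fits, because $\exp(\sum_n z_n)$ is proportional to $\prod_n(1+z_n\tanh 1)$ on the cube. The PSHN with groups $G_1,\dots,G_K$ has
$$F_n=\prod_{i:\,n\notin G_i}\ \sum_{n'\in G_i}z_{n'}.$$
In this last model the errors do compound.

**Proposition 2.1.** *Suppose each output of a PSHN with $K\ge2$ groups is computed by a binary tree of products, and put $p=\mathbb P(\eta_1<0)$. For uniformly random memories and a query that depends on them only through $x^{(1)}$,*
$$\mathbb P(T(y)\ne x^{(1)})\ge\tfrac14\big(1-(1-2p)^{K-2}\big).$$

For fixed $\sigma>0$, an error tolerance below $1/4$ forces $K=O(1)$. The quasi-exponential bound of [5] uses $K\asymp N/\log N$.

## 3 Riccati Hopfield Network (RHN)

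Our network uses a recursion whose fixed points do not depend on the gains. A multiplication error then changes the speed of the recursion and leaves its decision boundary in place.

**The Module.** Fix $h>0$, $\delta\in(0,1/2]$ and positive integers $J,r,b$. Let $S=\frac1N\sum_nz_n$ be the overlap, and set $q_0=\delta S/h$. Compute
$$
q_j=\begin{cases}q_{j-1}+\bar\eta_j\,(q_{j-1}-\delta)(q_{j-1}+\delta), & 1\le j\le J,\\[2pt] \bar\eta_j\,q_{j-1}^2, & J<j\le J+r.\end{cases} \tag{3}
$$
Every output is $F=q_{J+r}$. Each product in (3) is the average of $b$ product neurons, so $\bar\eta_j\sim\mathcal N(1,\sigma^2/b)$. The module has $b(J+r)$ product neurons, and $b$ will be a constant.

The first stage is the Euler scheme for the Riccati equation $\dot q=q^2-\delta^2$, with the gain as the time step.

**Rejection and Acceptance.** A small overlap stays trapped, even under large gains of either sign.

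**Lemma 3.1.** *If $|S|\le h$ and $|\bar\eta_j|\le1/(2\delta)$ for all $j$, then $|F|\le2^{-2^r}$.*

A large overlap escapes.

**Lemma 3.2.** *Let $0<\gamma\le1$ and $h'\ge(1+\gamma)h$. Put $d_*=\delta(h'/h-1)$, and suppose $J\ge144/d_*$. If $S\ge h'$, then $F\ge1$ with probability at least $1-C_0/(\gamma b)$, where $C_0$ is an absolute constant.*

For fixed $h<h'$ we can take $J\asymp1/\delta$. Escape from the trap then requires some gain of order $J$. Its probability is exponentially small in the *square* of the length of the chain.

## 4 Analysis of Storage Capacity

We use the corruption model of [5]. Fix $\theta,\varepsilon\in(0,1)$. The memories are independent and uniform, and $y$ is obtained from $x^{(1)}$ by setting $\lfloor\theta N\rfloor$ uniformly chosen coordinates to $-1$.

**Definition 4.1** (Robust Storage Capacity)**.** *The capacity $M(F)$ of a module is the supremum of all $M$ such that $\mathbb P(T(y)=x^{(1)})\ge1-\varepsilon$. The supremum of $M(F)$ over modules with at most $k$ product neurons is denoted $M^*_k$.*

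Below, $c$ and $C$ are positive constants that depend only on $\theta,\varepsilon$ and may change from line to line. All results hold for $N\ge N_0(\theta,\varepsilon)$.

### 4.1 A Lower Bound for the RHN Model

**Theorem 4.1.** *Let $\sigma,s\in[0,1]$ and $k\ge C\log N$. Some RHN module with at most $k$ product neurons satisfies*
$$\log M(F)\ge c\min\{N,\;k\sqrt N/\sigma\},$$
*where the minimum is $N$ if $\sigma=0$.*

### 4.2 A Matching Upper Bound for All Modules

The next theorem is our main result.

**Theorem 4.2.** *Let $\sigma\in(0,1]$, $s\in[N^{-1/4},1]$ and $k\ge\log N$. Every module with at most $k$ product neurons satisfies*
$$\log M(F)\le C\min\{N,\;k\sqrt N/\sigma\}.$$

**Corollary 4.1.** *For $\sigma\in(0,1]$, $s\in[N^{-1/4},1]$ and $k\ge C\log N$,*
$$\log M^*_k\asymp\min\{N,\;k\sqrt N/\sigma\}.$$

To prove Theorem 4.2, we show that an unrelated memory can imitate the correct one. Its overlap is smaller by a factor $t$, and its gains compensate. The obstacle is that a module can have degree exponential in $k$ and can use cancellation to absorb large gains, as the RHN does. The following lemma limits what cancellation can achieve. We write $|m|=\sum_jm_j$ and $\rho^m=\prod_j\rho_j^{m_j}$.

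**Lemma 4.1.** *Expand any output of any module as $F(z,\eta)=\sum_ma_m(z)\eta^m$. Fix $m$ and put $D=|m|+1$. Then $a_m$ has degree at most $D$. Moreover, for all $z\in\mathbb R^N$ and $\rho\in[0,\infty)^k$,*
$$\max_{\eta\in\mathbb R^k,\ \|\eta\|_2\le\|\rho\|_1}|F(z,\eta)|\ \ge\ e^{-7D}\,|a_m(z)|\,\rho^m. \tag{4}$$

The two different norms in (4) explain the square-root law. Typical gains have $\ell_1$ norm of order $k$, so gains of $\ell_2$ norm $O(tk)$ suffice for the imitation. The overlap and the gains together have probability about $\exp(-N/t^2-t^2k^2/\sigma^2)$. The best choice of $t$ gives the exponent $k\sqrt N/\sigma$.

### 4.3 Exact Synapses

The *input part* of an affine form consists of its threshold and its terms in $z$. A module has *bounded precision* if the input part of each $u_j$ and $v_j$ is a real multiple of an integer affine form whose absolute coefficients sum to at most $e^{\sqrt N}$. All other weights remain arbitrary reals. The module of Theorem 4.1 has this property.

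**Theorem 4.3.** *Let $\sigma\in(0,1]$, $s=0$ and $k\ge\log N$. Every module of bounded precision with at most $k$ product neurons satisfies*
$$\log M(F)\le C\min\{N,\;k\sqrt N\,(\log k)/\sigma\}.$$

### 4.4 Modules without Thresholds

**Theorem 4.4.** *Let $\sigma,s\in(0,1]$ and $k\ge\log N$. Every module with at most $k$ product neurons and all thresholds zero satisfies*
$$\log M(F)\le C\big(\sqrt{kN}/\sigma+k/s^2\big).$$

For fixed $\sigma$ and $s$, such modules need $k=\Omega(N)$ to store exponentially many patterns.

## 5 Biological Plausibility of the RHN Model

**Connections.** Each input neuron makes one synapse onto each module. A module has $O(N+k)$ connections, all of them two-body. Only its input and output signs depend on the memory, so a pattern is stored in one presentation.

**Dynamics.** The equation $\dot q=q^2-\delta^2$ is the quadratic integrate-and-fire neuron in its excitable regime [6], with resting potential $-\delta$ and firing threshold $\delta$. The RHN unrolls it into a feedforward chain.

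**Remark 5.1.** *The model is still idealized. Sums and readout are exact, and activities are unbounded. At exponential capacity and fixed $\sigma$, the chain has depth of order $\sqrt N$. We analyse one update and do not provide an energy function. The upper bounds do not cover networks that share product neurons between memories.*

## 6 Concluding Remarks

For modular sum-product networks with Gaussian product errors and weak synaptic noise, we have determined the optimal capacity up to a constant factor in the exponent. Compared with the PSHN, the optimal network stores more patterns with far fewer multiplications, and it tolerates errors of constant size.

We do not know whether the factor $\log k$ and the precision assumption can be removed from Theorem 4.3. The optimal laws for other error distributions and for bounded depth also remain open.

# Appendix

## A Related Work

The question and the retrieval model come from [5]. Exponential capacity with exact arithmetic is due to Demircigil et al. [4]; see also [9]. Equation (2) follows the similarity–separation–projection scheme of [11]. The network of [18] uses distributed hidden representations and lies outside our model.

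The closest work on noise that we know is by Bhattacharjee and Martin [1]. They perturb the couplings of a network of fixed order $d$ and find that capacity remains of order $N^{d-1}$, with a smaller prefactor. Thermal fluctuations at exponential load are studied in [15]. These works analyse prescribed networks. We place the errors inside the circuit that evaluates the nonlinearity, and we optimize over that circuit. Table 1 summarizes the outcome.

Reliable computation by redundancy goes back to von Neumann [12], and the $b$-fold averaging in (3) is an instance of his idea. Neural networks with additive Gaussian noise are treated in [10, 19]. Martingale bounds for random relative errors in sum-product algorithms appear in [14].

Among our tools, Lemma C.1 is a case of the weighted Bernstein–Walsh inequality [17], and Lemma D.3 is a standard Remez-type argument. We prove both for completeness. We are not aware of an earlier form of Lemma 4.1 or of the square-root law.

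| Module | Products per memory | Retrieval at fixed $\sigma,s>0$ |
|---|---|---|
| PSHN with $K\asymp N/\log N$ [5] | order $N/\log N$ | fails with probability at least $1/4-o(1)$ |
| Any module without thresholds | $k$ | $\log M\lesssim\sqrt{kN}$ |
| Any module | $k$ | $\log M\lesssim k\sqrt N$ |
| RHN | $k$ | $\log M\asymp k\sqrt N$ |

Table 1: Bounds proved in this paper, for $C\log N\le k\le\sqrt N$.

## B Proofs for the PSHN and RHN Models

### B.1 Proof of Proposition 2.1

Fix $n$. For memory 1, the output $F_n$ is a product of group sums times $K-2$ independent gains. The product of these gains takes each sign with probability at least $\frac12(1-(1-2p)^{K-2})$. Hence $F_n\le0$ with at least this probability.

Since $F_n$ does not involve $z_n$, the signs $x_n^{(\mu)}$ for $\mu\ge2$ make the rest of the sum in (2) conditionally symmetric. On the event above, neuron $n$ is therefore wrong with probability at least $1/2$. □

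### B.2 Proof of Lemma 3.1

For $j\le J$,
$$q_j\mp\delta=(q_{j-1}\mp\delta)\big(1+\bar\eta_j(q_{j-1}\pm\delta)\big).$$
If $|q_{j-1}|\le\delta$, the last factor is nonnegative for both choices of sign. Thus $|q_j|\le\delta$, and by induction $|q_J|\le\delta$.

In the second stage, $|q_j|/(2\delta)\le(|q_{j-1}|/(2\delta))^2$. Hence $|F|\le2\delta\cdot2^{-2^r}\le2^{-2^r}$. □

### B.3 Proof of Lemma 3.2

Constants in this proof are absolute. Put $d_j=q_j-\delta$ and $f(d)=d(d+2\delta)$. Then $d_0\ge d_*\ge\gamma\delta$, and in the first stage
$$d_j=d_{j-1}+f(d_{j-1})+(\bar\eta_j-1)f(d_{j-1}).$$

**Reaching 64.** Divide time into rounds. A round starts at a value $x\in[d_*,64)$. It ends when $d_j$ leaves $[x/2,2x]$ or after $m=\lceil8x/f(x)\rceil\le72/x$ steps, whichever comes first.

During the round, $f(x)/4\le f(d_{j-1})\le4f(x)$. The noise terms form a stopped martingale of variance at most $16mf(x)^2/b$. By Kolmogorov's maximal inequality, its absolute value stays below $x/2$ except with conditional probability
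$$\frac{64m(x+2\delta)^2}{b}\le\frac{C(x+2\delta)}b\le\frac{Cx}{\gamma b}.$$
When it stays below $x/2$, the process cannot exit downwards. The drift over $m$ steps is at least $2x$, so the round ends above $2x$.

Continue until a round fails or the value is at least $64$. The starting values at least double from round to round, so they sum to at most $128$. The total failure probability is therefore at most $C/(\gamma b)$. The rounds take at most $\sum_{i\ge0}72/(2^id_*)\le J$ steps. Thus, unless a round fails, there is a stopping time $j_0\le J$ with $q_{j_0}\ge64$.

**Staying Large.** If $\sigma>0$, the density of $\bar\eta_j$ on $[-\frac12,\frac12]$ is at most $C/b$. So, except with probability $C/b$, we have $|\bar\eta_{j_0+i}|\ge2^{-i}$ for all $i\ge1$, and the last gain is positive. This is also true when $\sigma=0$.

If $|q_{j_0+i-1}|\ge2^{i+5}$, either line of (3) gives
$$|q_{j_0+i}|\ge2^{-i-1}q_{j_0+i-1}^2-|q_{j_0+i-1}|\ge15\,|q_{j_0+i-1}|.$$
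By induction $|F|\ge64$. Since the last gain is positive, $F\ge1$. □

### B.4 Proof of Theorem 4.1

Set $h'=(1-\theta)/2$, $\gamma=1$ and $b=\lceil2C_0/\varepsilon\rceil$. For a small constant $c_0$, put
$$L=c_0\min\{N,k\sqrt N/\sigma\},\qquad h=\frac{\lceil2\sqrt{NL}\rceil}N,\qquad \delta=\frac1{2+4\sigma\sqrt L},\qquad r=\lceil\log_2(2L)\rceil,$$
and take $J=\lceil144/d_*\rceil$.

For small $c_0$ we have $h\le h'/2$, and so $J\le1+Ch/\delta\le C(1+\sigma L/\sqrt N)$. The number of product neurons is at most $C(c_0k+\log N)$. This is at most $k$ if $c_0$ is small and $k/\log N$ is large enough. Since $hN$ is an integer at most $N$, the module has bounded precision.

Take $M=\lfloor e^{L/2}\rfloor$. For $\mu\ge2$, the inputs $z_n^{(\mu)}$ are independent, centred and sub-Gaussian with variance proxy $2$. Hence
$$\mathbb P(|S|>h)\le2e^{-Nh^2/4}\le2e^{-L}.$$
Also $\mathbb P(|\bar\eta_j|>1/(2\delta))\le2e^{-2L}$ and $J+r\le CL$. By a union bound and Lemma 3.1, with probability $1-o(1)$ all these memories have $|F|\le e^{-L}$. Their total contribution to (2) is then less than $1$ in absolute value.

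The overlap of memory 1 tends to $1-\theta>h'$ in probability. By Lemma 3.2, its output is at least $1$ with probability at least $1-\varepsilon/2-o(1)$. On these events $T(y)=x^{(1)}$. □

## C Proof of Lemma 4.1: Limits of Cancellation

### C.1 One Variable

**Lemma C.1.** *Let $A\ge0$ and $R>0$. If a polynomial $p$ of degree at most $D$ satisfies $|p(x)|\le e^{Ax^2/R^2}$ on $[-R,R]$, then its coefficients satisfy $|p_i|\rho^i\le e^{(D+A)\rho/R}$ for all $\rho\ge0$.*

*Proof.* Rescale so that $R=1$. The function
$$H(\omega)=\omega^D\,p\Big(\frac{\omega+\omega^{-1}}2\Big)\,e^{-A(1+\omega^2)/2}$$
is entire. For $\omega=e^{i\vartheta}$ we have $\operatorname{Re}(1+\omega^2)/2=\cos^2\vartheta$. Thus $|H|\le1$ on the unit circle, and hence on the unit disc.

Write any $\zeta\in\mathbb C$ as $(\omega+\omega^{-1})/2$ with $0<|\omega|\le1$. Then $|1+\omega^2|/2=|\zeta\omega|\le|\zeta|$, and
$$\log(1/|\omega|)\le\tfrac12\big(|\omega|^{-1}-|\omega|\big)\le|\zeta|.$$
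So $|p(\zeta)|\le e^{(D+A)|\zeta|}$. Cauchy's estimate finishes the proof. □

### C.2 Degrees along a Monomial

Let $P_k$ be the output form, viewed as a polynomial in formal variables $z,w_1,\dots,w_k$. For $j=k,\dots,1$, define
$$P_{j-1}=(u_jv_j)^{m_j}\cdot\big(\text{coefficient of }w_j^{m_j}\text{ in }P_j\big).$$
Then $\deg P_{j-1}\le\deg P_j+m_j$, so every $P_j$ has degree at most $D$.

Let $f_j(z,\eta_1,\dots,\eta_j)$ be $P_j$ evaluated at the values (1). The gain $\eta_j$ enters $f_j$ only through $w_j=\eta_ju_jv_j$. Therefore
$$\deg_{\eta_j}f_j\le D,\qquad f_{j-1}=\text{coefficient of }\eta_j^{m_j}\text{ in }f_j. \tag{5}$$
Since $f_k=F$, we get $a_m=f_0=P_0$. This proves the first assertion.

### C.3 Choosing the Gains

Fix $z$. The case $\rho=0$ is trivial. Only (5) is used below, so we may rescale $\eta$ and assume $\|\rho\|_1=1$. Define
$$A_k=0,\qquad A_{j-1}=A_j+2\rho_j(D+A_j).$$
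Then $D+A_0=D\prod_j(1+2\rho_j)\le e^2D$, so $A_0\le7D$.

We choose the gains in order, keeping the remaining budget $B_j=1-\sum_{i\le j}\eta_i^2$ positive. At step $j$, write $B=B_{j-1}$, $R=B/2$ and $p(x)=f_j(z,\eta_1,\dots,\eta_{j-1},x)$. Let $\eta_j$ maximize
$$|p(x)|\,e^{-A_j/(B-x^2)}\qquad\text{over }|x|\le R,$$
and call the maximum $V$.

On this interval $x^2\le B/4$. Thus $B_j>0$, and $(B-x^2)^{-1}\le B^{-1}+x^2/R^2$. It follows that $|p(x)|\le Ve^{A_j/B}e^{A_jx^2/R^2}$. Lemma C.1 and (5) give
$$|f_{j-1}|\,\rho_j^{m_j}\le V\exp\Big(\frac{A_j+2\rho_j(D+A_j)}B\Big)=Ve^{A_{j-1}/B}.$$
Equivalently,
$$|f_j|\,e^{-A_j/B_j}\ge\rho_j^{m_j}\,|f_{j-1}|\,e^{-A_{j-1}/B_{j-1}}.$$
Chaining these inequalities yields $|F(z,\eta)|\ge e^{-A_0}|a_m(z)|\rho^m$, with $\|\eta\|_2<1$. □

## D Tools for the Upper Bounds

From now on $k\ge\log N$, and we pad the module so that it has exactly $k$ product neurons. All $o(1)$ terms are uniform in the module, the noise levels and the neuron $n$.

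### D.1 From Imitation to Failure

Put $\chi^{(\mu)}=x^{(\mu)}\odot y$. For $\mu\ge2$ these vectors are independent and uniform. They are also independent of $x^{(1)}$ and its corruption. For a fixed neuron $n$, set
$$X_\mu=\chi_n^{(\mu)}F_n(z^{(\mu)},\eta^{(\mu)}),\qquad\text{so that}\qquad T_n(y)=y_n\operatorname{sign}\sum_\mu X_\mu.$$
Let $\beta$ be a median of $X_2$, and define
$$Y^*=|X_1-\beta|,\qquad \phi(u)=\mathbb P(|X_2-\beta|\ge u).$$

**Lemma D.1.** *Let $L\ge\sqrt N$. Suppose that for every $n$ we have $\phi(e^{-L}Y^*)\ge e^{-L}$ with probability $1-o(1)$. Then retrieval succeeds with probability $o(1)$ for all $M\ge e^{4L}$. In particular, $\log M(F)\le4L$.*

*Proof.* We use the Kolmogorov–Rogozin inequality [16] in the following form. If $X$ gives mass at most $1-\kappa$ to every closed interval of length $\lambda$, then a sum of $m$ independent copies gives mass at most $C/\sqrt{m\kappa}$ to every such interval.

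Condition on a value $Y^*>0$ satisfying the hypothesis, and put $\lambda=e^{-L}Y^*/2$. An interval of length $\lambda$ that contains $\beta$ has $X_2$-mass at most $1-e^{-L}$. One that avoids $\beta$ has mass at most $1/2$.

Let $Z=\sum_{\mu\ge2}X_\mu$. Covering $[-Y^*,Y^*]$ by $\lceil4e^L\rceil$ intervals of length $\lambda$ gives
$$\mathbb P(|Z+\beta|\le Y^*\mid Y^*)\le Ce^{3L/2}/\sqrt{M-1}=o(1).$$
If $|Z+\beta|>Y^*$, or if $Y^*=0$, then $T_n(y)$ equals $\hat x_n:=y_n\operatorname{sign}(Z+\beta)$. By Markov's inequality, $T(y)$ and $\hat x$ differ in $o(N)$ coordinates with probability $1-o(1)$.

Now condition on $y$, on the corrupted set, and on the sums $Z$ for all neurons. This determines $\hat x$, while the overwritten bits of $x^{(1)}$ remain independent and uniform. So $\hat x$ has at least $\theta N/3$ errors with probability $1-o(1)$, and $T(y)\ne x^{(1)}$. □

### D.2 Change of Measure

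For every $\alpha\ge0$ we have $\mathbb P(\phi(|X_2-\beta|)\le\alpha)\le\alpha$. Consequently, for a random variable $Y\ge0$ and an event $\mathcal T$,
$$\mathbb P(Y\in\cdot\,,\ \mathcal T)\le e^L\,\mathbb P(|X_2-\beta|\in\cdot\,)\quad\Longrightarrow\quad\mathbb P(\phi(Y)<e^{-2L},\ \mathcal T)\le e^{-L}. \tag{6}$$

The law of $\chi^{(1)}$ is at most $2^N$ times the uniform law. Thus (6) applies to $Y^*$ with $L=N$, and Lemma D.1 shows that every module satisfies
$$\log M(F)\le8N. \tag{7}$$

### D.3 Typical Runs

Fix $n$. Write $(\chi^*,z^*,\eta^*)$ for the variables of memory 1, and $(\chi,z,\eta)$ for those of memory 2. Given $\chi$, the input $z$ is distributed as $\chi+sG$ with $G$ standard Gaussian, and likewise for $z^*$.

Condition on $\chi^*$ and put $F=F_n-\chi_n^*\beta$. This is again a module output, and
$$Y^*=|F(z^*,\eta^*)|,\qquad |X_2-\beta|=|F(z,\eta)|\ \text{ on the event }\chi_n=\chi^*_n. \tag{8}$$

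The function $F$ depends on $z$ only through $\Pi z$, where $\Pi$ is the orthogonal projection onto the span of the input weight vectors of its $2k+1$ forms. Call the run of memory 1 *typical* if
$$\|\eta^*\|_2\le2\sqrt k,\qquad\|\Pi(z^*-\chi^*)\|_2\le2s\sqrt k.$$
By Chebyshev's inequality this has probability $1-O(1/k)=1-o(1)$. It implies $\|\eta^*\|_1\le2k$.

**Lemma D.2.** *Fix a typical run and $|\tau|\le1$. With probability at least $\frac14e^{-\tau^2N}$ over $\chi$,*
$$\chi_n=\chi_n^*\qquad\text{and}\qquad\|\Pi(\chi-\tau z^*)\|_2\le8\sqrt k.$$

*Proof.* Under the product law on the cube with mean $\tau\chi^*$, we have $\mathbb E\|\Pi(\chi-\tau\chi^*)\|_2^2\le3k$. So this norm is at most $4\sqrt k$ with probability at least $3/4$.

The density of that law with respect to the uniform law has second moment $(1+\tau^2)^N$. By Cauchy–Schwarz, the same event has uniform probability at least $\frac12e^{-\tau^2N}$.

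Resetting $\chi_n$ to $\chi_n^*$ is at most two-to-one and moves $\chi$ by at most $2$. Replacing $\chi^*$ by $z^*$ adds at most $2\sqrt k$ to the norm. □

### D.4 From One Point to Positive Probability

**Lemma D.3.** *Let $P$ be a real polynomial of degree at most $\Delta\ge1$ on $\mathbb R^d$, and let $G$ be standard Gaussian. For every $\xi_0\in\mathbb R^d$,*
$$\mathbb P\big(|P(G)|\ge\tfrac12|P(\xi_0)|\big)\ge e^{-\|\xi_0\|_2^2/2}\,(10\Delta^2)^{-d}.$$

*Proof.* Let $\mathcal B$ be the centred ball of squared radius $\|\xi_0\|_2^2+d$, and let $\xi_1$ maximize $|P|$ on it. Markov's polynomial inequality [2] states that $\max_{[0,1]}|p'|\le2\Delta^2\max_{[0,1]}|p|$ when $\deg p\le\Delta$. Applying it on segments from $\xi_1$ shows that $|P|\ge|P(\xi_1)|/2$ on
$$\xi_1+(\mathcal B-\xi_1)/(4\Delta^2)\subseteq\mathcal B.$$
Since $\mathcal B\supseteq[-1,1]^d$, this set has volume at least $(2\Delta^2)^{-d}$. The Gaussian density on $\mathcal B$ is at least $(2\pi e)^{-d/2}e^{-\|\xi_0\|_2^2/2}$. □

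By (1), $F$ has degree at most $2^{k+1}$ in the at most $3k+1$ variables $(\Pi z,\eta)$. In our applications, the last factor in Lemma D.3 is therefore at least $e^{-Ck^2}$.

## E Proof of Theorem 4.2: All Modules

Put $\Lambda=k\sqrt N/\sigma$. By (7) we may assume $\Lambda\le N$. Set $t=\sqrt{N/\Lambda}\ge1$. Then
$$N/t^2=t^2k^2/\sigma^2=\Lambda,\qquad k/s^2\le\Lambda,\qquad k^2\le\Lambda. \tag{9}$$
Fix a typical run, and write $|\eta^*|$ for the vector of absolute gains.

**Choosing a Monomial.** Since $\sum_m2^{-|m|}=2^k$, some $m$ satisfies
$$|a_m(z^*)|\,|\eta^*|^m\ge2^{-k-|m|}Y^*.$$
Put $D=|m|+1$.

**Shrinking the Input.** Chebyshev's polynomial inequality [2] gives $|p(1)|\le(2t)^D\max_{|\tau|\le1/t}|p(\tau)|$ when $\deg p\le D$. By Lemma 4.1 it applies to $p(\tau)=a_m(\tau z^*)$. So there is $|\tau|\le1/t$ with
$$|a_m(\tau z^*)|\ge(2t)^{-D}|a_m(z^*)|.$$

**Raising the Gains.** Apply (4) at $\tau z^*$ with $\rho=4e^7t|\eta^*|$. We obtain a real vector $\eta^0$ with $\|\eta^0\|_2\le8e^7tk$ and
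$$|F(\tau z^*,\eta^0)|\ge e^{-7D}(2t)^{-D}(4e^7t)^{D-1}2^{-k-(D-1)}Y^*=\frac{2^{-k}}{2e^7t}\,Y^*.$$
The degree $D$, which may be exponential in $k$, has cancelled.

**Bounding the Probability.** By Lemma D.2, with probability at least $\frac14e^{-\Lambda}$ we have $\chi_n=\chi_n^*$ and $\|\Pi(\chi-\tau z^*)\|_2\le8\sqrt k$. Given such a $\chi$, the output $F(z,\eta)$ is a polynomial in the standard Gaussian vector $(\Pi(z-\chi)/s,\ (\eta-\mathbf 1)/\sigma)$. It takes the value $F(\tau z^*,\eta^0)$ at a point $\xi_0$ with
$$\|\xi_0\|_2^2\le64k/s^2+Ct^2k^2/\sigma^2\le C\Lambda.$$

Lemma D.3, together with (8) and (9), now gives $\phi(e^{-C\Lambda}Y^*)\ge e^{-C\Lambda}$ for every typical run. Lemma D.1 completes the proof. □

## F Proof of Theorem 4.3: Exact Synapses

Here $z=\chi$. Put $\Lambda=\lceil k\sqrt N(\log k)/\sigma\rceil$. By (7) we may assume $\Lambda\le N$, and we set $t=\sqrt{N/\Lambda}$. Fix a typical run with $Y^*>0$; the case $Y^*=0$ is trivial.

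**Choosing a Monomial.** Let $\ell_0$ be the input part of $F$, and let $\ell_{2j-1},\ell_{2j}$ be those of $u_j,v_j$. Treat them as independent variables. The output becomes a polynomial
$$\tilde F(\ell,\eta)=\sum_{\nu,m}a_{\nu,m}\,\ell^\nu\eta^m.$$
By induction on (1), every monomial has $|\nu|=|m|+1$. The variable $\ell_0$ occurs only in the monomial $\ell_0$.

Write $\ell^*=\ell(\chi^*)$. As in Appendix E, some monomial, with $D=|\nu|$, satisfies
$$|a_{\nu,m}|\,|\ell^*|^\nu|\eta^*|^m\ge2^{-3k-1}4^{-D}Y^*. \tag{10}$$

**Finding Inputs.** On the subcube $\chi_n=\chi_n^*$ with its uniform law, consider
$$Q(\chi)=\prod_{i:\,\nu_i>0}\big(\ell_i(\chi)/\ell_i^*\big)^{\lceil\Lambda\nu_i/D\rceil}.$$
Its degree is at most $d=\Lambda+2k$. Cauchy–Schwarz on its Fourier expansion gives
$$1=Q(\chi^*)^2\le\mathbb E[Q^2]\sum_{i\le d}\binom Ni\le\mathbb E[Q^2]\,t^{2d}(1+t^{-2})^N\le\mathbb E[Q^2]\,t^{2d}e^\Lambda.$$

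Bonami's lemma [13] states that $\mathbb E[Q^4]\le9^d\,\mathbb E[Q^2]^2$. By the Paley–Zygmund inequality, $|Q(\chi)|\ge\frac12t^{-d}e^{-\Lambda/2}$ on a fraction at least $\frac9{16}9^{-d}$ of the subcube. Call these points *good*. They have probability at least $e^{-C\Lambda}$ in the whole cube.

Bounded precision gives $|\ell_i(\chi)/\ell_i^*|\le e^{\sqrt N}$ for each factor of $Q$ with $i\ge1$. Removing the ceilings in $Q$ therefore loses at most a factor $e^{2k\sqrt N}\le e^{2\Lambda}$. If the chosen monomial is $\ell_0$, the ceiling has no effect. Since $t^{2k}\le N^k\le e^\Lambda$, every good $\chi$ satisfies
$$|\ell(\chi)|^\nu\ge(C_1t)^{-D}|\ell^*|^\nu \tag{11}$$
for an absolute constant $C_1$.

**A Complex Run.** Fix a good $\chi$ and put $\rho=4C_1t|\eta^*|$. By (10), (11) and Cauchy's estimate, there are complex vectors $\ell',\zeta'$ with $|\ell'_i|=|\ell_i(\chi)|$, $|\zeta_j'|=\rho_j$ and
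$$|\tilde F(\ell',\zeta')|\ge\frac{2^{-3k-1}}{4C_1t}\,Y^*.$$
In this run, let $w'_j$ be the outputs of the product neurons. Write the value of form $i$ as $\ell_i'+W_i$.

We next restore the actual inputs $\ell(\chi)$. For $\lambda$ uniform in the complex unit disc, define
$$r_i=\frac{|\ell_i(\chi)|+|W_i|}{|\ell_i(\chi)+\lambda W_i|},$$
with $r_i=1$ if the numerator vanishes. If $|\ell_i(\chi)|\ge2|W_i|$, then $r_i\le3$. Otherwise $r_i\le3/|\lambda+\ell_i(\chi)/W_i|$. In both cases $\mathbb P(r_i>x)\le9/x^2$.

It follows that each of the events $r_0>6$ and $\max_{i\ge1}r_i^2>72k$ has probability at most $1/4$. Also $\mathbb E\min\{r_i^2,72k\}\le C\log k$. By Markov's inequality we can fix $\lambda$ such that all $r_i$ are finite and
$$r_0\le6,\qquad\sum_j\rho_j(r_{2j-1}^2+r_{2j}^2)\le C\|\rho\|_1\log k.$$

Set
$$\zeta_j=\lambda\zeta_j'\prod_{i\in\{2j-1,\,2j\}}\frac{\ell_i'+W_i}{\ell_i(\chi)+\lambda W_i},$$
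with $\zeta_j=0$ if a numerator vanishes. By induction on $j$, the run with input $\chi$ and gains $\zeta$ has $w_j=\lambda w_j'$. Hence
$$|F(\chi,\zeta)|\ge|\tilde F(\ell',\zeta')|/6,\qquad\|\zeta\|_1\le\sum_j\rho_jr_{2j-1}r_{2j}\le Ctk\log k.$$

**Returning to Real Gains.** Choose $m'$ with $|a_{m'}(\chi)|\,|\zeta|^{m'}\ge2^{-k-|m'|}|F(\chi,\zeta)|$, and apply (4) with the vector $2e^7|\zeta|$. This gives a real $\eta^0$ with
$$\|\eta^0\|_2\le Ctk\log k,\qquad|F(\chi,\eta^0)|\ge e^{-7}2^{-k}|F(\chi,\zeta)|\ge e^{-C\Lambda}Y^*.$$

We have $t^2k^2(\log k)^2/\sigma^2\le\Lambda$ and $k^2\le\Lambda$. Apply Lemma D.3 in the gain variables alone and sum over good $\chi$. By (8), we obtain $\phi(e^{-C\Lambda}Y^*)\ge e^{-C\Lambda}$. Lemma D.1 completes the proof. □

## G Proof of Theorem 4.4: Modules without Thresholds

Put $\Lambda=\sqrt{kN}/\sigma+k/s^2$. By (7) we may assume $k\le\sigma^2N$. Define $t\ge1$ by $t^2=\sigma\sqrt{N/k}$, so that $N/t^2=kt^2/\sigma^2\le\Lambda$.

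When all thresholds vanish, induction on (1) gives $F_n(z/u,u\eta)=F_n(z,\eta)/u$ for every $u>0$. Define
$$Y_u=|F(z^*/u,u\eta^*)|=\big|F_n(z^*,\eta^*)/u-\chi_n^*\beta\big|,\qquad u\in\{t,2t\}.$$
Solving these two linear expressions gives $|F_n(z^*,\eta^*)|\le4t\max_uY_u$ and $|\beta|\le3\max_uY_u$. Therefore
$$\max\{Y_t,Y_{2t}\}\ge Y^*/(7t). \tag{12}$$

Let $d=\operatorname{rank}\Pi$ and $\kappa=(2\pi)^{-(d+k)/2}s^{-d}\sigma^{-k}$. Given $\chi^*$, the vector $(\Pi z^*/u,\,u\eta^*)$ has density at most $u^d\kappa\le e^{C\Lambda}\kappa$.

Consider any value of this vector that comes from a typical run. By Lemma D.2 with $\tau=1/u$, the law of $(\Pi z,\eta)$, restricted to $\chi_n=\chi_n^*$, has density at that value at least
$$\tfrac14e^{-N/t^2}\,\kappa\,\exp\Big(-\frac{32k}{s^2}-\frac{\|u\eta^*-\mathbf 1\|_2^2}{2\sigma^2}\Big)\ge e^{-C\Lambda}\kappa.$$

By (8), the premise of (6) holds for $Y_u$, with $L=C\Lambda$ and $\mathcal T$ the event that the run is typical. So with probability $1-o(1)$, both $\phi(Y_t)$ and $\phi(Y_{2t})$ are at least $e^{-2C\Lambda}$. Since $\phi$ is nonincreasing, (12) gives $\phi(Y^*/(7t))\ge e^{-2C\Lambda}$. Lemma D.1 completes the proof. □
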